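# Averaged kernel estimates with Gaussian functional covariables: an exact criterion and its failure for Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a kernel regression estimate over the sample has been proposed as a way to escape the curse of dimensionality when estimating a mean with responses missing at random. We study this proposal for Gaussian covariables in a Hilbert space and the usual compactly supported kernels. We assume a propensity score bounded below and bounded conditional third moments, but no smoothness. The averaged estimates are consistent for all such models and all admissible bandwidths if and only if each dyadic interval contains a bounded number of covariance eigenvalues. The same condition characterizes root-n consistency in a pure noise model, and the Gaussian measures that satisfy Lebesgue's density theorem in measure. Brownian motion violates it. We construct an open set of arbitrarily small Wiener measure that has density one almost everywhere. Kernel and nearest-neighbour estimates with shrinking, non-empty neighbourhoods then converge to a wrong value, however the bandwidths are selected. When the condition holds, the averaged regression estimate is asymptotically normal around its expectation, with an explicit variance inflation factor.

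**Keywords:** averaged non-parametric estimates; missing at random; functional covariable; Gaussian measure; density theorem; universal consistency

## 1. Introduction

Suppose that a covariable $\mathbf X$ is recorded for every subject, that a scalar response $Y$ is missing at random (MAR), and that we wish to estimate $\mu=\mathbb E Y$. For vector covariables, Cheng [2] showed that averaging kernel predictions can give an efficient, asymptotically normal estimate. Ferraty, Sued and Vieu [1] carried this construction to functional covariables. They proposed that averaged estimates are insensitive to the dimension even when it is infinite, and left asymptotic normality open. Their root-n theorem requires small ball probabilities to be comparable at all centres, which excludes the infinite-dimensional Gaussian laws considered here.

We determine when this insensitivity holds for Gaussian curves. The obstacle is that *the neighbours of a typical curve are not typical curves*. At a given bandwidth, the principal scores near the limit of resolution have their variance reduced, by a factor as small as $3/4$. If there are many such scores, nearly all predictions are made from the same vanishing fraction of the sample, and averaging cannot repair this.

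The problem is tied to the differentiation of measures. Consistency of local averages without continuity assumptions rests on Stone's domination condition [3] or on a Besicovitch condition. Both hold in finite dimension and can fail in function spaces [4–7]. For Gaussian measures, Preiss [8] constructed a counterexample to the density theorem. Preiss and Tišer [9] obtained differentiation in measure when $\sup_j\lambda_{j+1}/\lambda_j<1$, where $\lambda_j$ are the covariance eigenvalues. Tišer [10] obtained almost everywhere results under faster decay. Preiss, Riss and Tišer [11] constructed a measure for which the failure is uniform. We recall that paper as also containing negative results for unbounded functions and slowly decreasing spectra, and claim no novelty for such statements. We know of no earlier necessary and sufficient condition, nor of an answer for indicator functions under Wiener measure.

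Theorem 1 gives that condition and its statistical equivalents. Its positive measure-theoretic half extends [9]. Theorem 2 treats polynomial spectra, including Brownian motion, with data-driven bandwidths. Theorem 3 is a functional counterpart of Cheng's theorem, centred at the expectation of the estimate. The underlying geometry is akin to that of [8] and to the hubness of high-dimensional data [12]. Our main tool, exponential tilting with a local limit theorem, is classical for small ball probabilities [13].

Section 2 introduces the estimates. Section 3 gives the results and the main steps of their proofs, and Sections 4 and 5 contain examples and comments. The technical lemmas are proved in the appendix.

## 2. The functional MAR model and its estimates

### 2.1. The model

Let $(\mathbf X_i,Y_i,A_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y,A)$. The response is observed when $A=1$, and $Y$ is independent of $A$ given $\mathbf X$. Write
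$$r(x)=\mathbb E[Y\mid \mathbf X=x],\qquad \sigma^2(x)=\operatorname{Var}(Y\mid \mathbf X=x),\qquad \pi(x)=\mathbb P(A=1\mid \mathbf X=x).$$

### 2.2. The averaged estimates

For $l\ne i$ put $K_{il}=K(\|\mathbf X_i-\mathbf X_l\|/h)$, and put $K_{ii}=0$. With $0/0=0$, define
$$W_{il}=\frac{A_lK_{il}}{\sum_{l'}A_{l'}K_{il'}},\qquad \hat r_i=\sum_lW_{il}Y_l,\qquad \hat\pi_i=\frac{\sum_lA_lK_{il}}{\sum_lK_{il}}.$$
We call the index $i$ *empty* if $\sum_lA_lK_{il}=0$. The three estimates of [1] are
$$\hat\mu_{\rm Reg}=\frac1n\sum_i\hat r_i,\qquad \hat\mu_{\rm Mix}=\frac1n\sum_i\{A_iY_i+(1-A_i)\hat r_i\},\qquad \hat\mu_{\rm HT}=\frac1n\sum_i\frac{A_iY_i}{\max(\hat\pi_i,\tau)}.$$
We have added a fixed truncation level $\tau\in(0,1/2]$ so that the last one is always defined. Note that $\hat\mu_{\rm Reg}=\sum_lW_lY_l$, where $W_l=n^{-1}\sum_iW_{il}$.

### 2.3. Assumptions and notation

Let $\nu$ be the law of $\mathbf X$ and $B(x,h)$ the open ball. The letters $c,C$ denote positive constants that may change from line to line.

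**H0** $\mathbf X$ is a centred Gaussian element of an infinite-dimensional separable Hilbert space. Its covariance has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

**H1** $K$ is measurable and vanishes on $[1,\infty)$. On $[0,1)$ we have $cK_0\le K\le CK_0$, where $K_0(u)=1$ or $K_0(u)=1-u^2$.

**H2** $\pi\ge\tau$, and $\mathbb E[|Y|^3\mid\mathbf X]$ is bounded. Such a model is called *regular*.

**H3** The deterministic bandwidths satisfy $h_n\to0$ and $n\nu(B(\mathbf X,h_n))\to\infty$ in probability. Such a sequence is called *admissible*.

H1 covers the uniform, triangular and quadratic kernels. The decisive condition is lacunarity of the spectrum:
$$\sup_{u>0}\#\{j:u<\lambda_j\le2u\}<\infty. \tag{Lac}$$

We use two regular test models.

- In the *noise model*, $\mathbf X,A,Y$ are independent, $A$ is a fair coin and $Y\sim\mathcal N(0,1)$. Here $\mu=0$.
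- For a Borel set $E$, the model $\mathcal M(E)$ has $Y=1\{\mathbf X\notin E\}$, with $\pi=1$ on $E$ and $\pi=1/2$ off $E$. Here $\mu=1-\nu(E)$.

Define the ball average and its total weight at $y$ by
$$T_hf(x)=\frac1{\nu(B(x,h))}\int_{B(x,h)}f\,d\nu,\qquad w_h(y)=\int_{B(y,h)}\frac{\nu(dx)}{\nu(B(x,h))}.$$
By Fubini's theorem, $\int T_hf\,d\nu=\int fw_h\,d\nu$ for $f\ge0$.

We use standardized coordinates $x_j=\langle x,e_j\rangle/\sqrt{\lambda_j}$. For $\beta>0$, set
$$t_j=\beta\lambda_j,\quad p_j=\frac{t_j}{1+t_j},\quad q_j=p_j(1-p_j),\qquad m=\sum_jp_j,\quad V=\sum_jp_j^2,\quad Q=\sum_jq_j=m-V.$$
The ratio $(m+Q)/\beta$ decreases continuously to zero. For small $h$, let $\beta_h$ solve $\beta h^2=m+Q$. Both $\beta_h$ and $V(\beta_h)$ tend to infinity as $h\to0$. Since $q_j\le\min(t_j,1/t_j)$, (Lac) implies $\sup_\beta Q<\infty$. Finally, let
$$g_\beta(y)=\prod_j(1-q_j)^{-1/2}\exp\Big\{-\frac{q_jy_j^2}{2(1-q_j)}\Big\},\qquad \mathcal V(h)=\int g_{\beta_h}^2\,d\nu=\prod_j\big(1-q_j(\beta_h)^2\big)^{-1/2}.$$
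The function $g_\beta\le e^Q$ is the $\nu$-density of the law with independent coordinates $y_j\sim\mathcal N(0,1-q_j)$.

## 3. Consistency and rates

**Theorem 1.** *Under H0 and H1, the following are equivalent.*

*(a) Condition (Lac) holds.*

*(b) For every Borel set $E$, $T_h1_E\to1_E$ in $\nu$-measure as $h\to0$.*

*(c) For every $f\in L^1(\nu)$, $T_hf\to f$ in $L^1(\nu)$.*

*(d) For every regular model and admissible sequence, $\mathbb E|\hat r_1-r(\mathbf X_1)|\to0$.*

*(e) For every regular model and admissible sequence, $\hat\mu_{\rm Reg}\to\mu$ in probability. Here $\hat\mu_{\rm Reg}$ may be replaced by $\hat\mu_{\rm Mix}$ or by $\hat\mu_{\rm HT}$.*

*(f) In the noise model, $\sqrt n\,\hat\mu_{\rm Reg}=O_P(1)$ for every admissible sequence.*

*If $\lambda_{j+1}/\lambda_j\to1$, then for each admissible sequence $\sqrt n|\hat\mu_{\rm Reg}|\to\infty$ in probability in the noise model, and there is a regular model in which all three estimates are inconsistent.*

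For polynomial spectra, a single set defeats all shrinking bandwidths. In the next theorem, row $i$ of $(K_{il})$ may use its own random bandwidth $H_i$.

**Theorem 2.** *Assume H0, H1 and $\lambda_j\sim cj^{-a}$ with $a>1$. Fix $\epsilon\in(0,1)$.*

*(a) There is an open set $E$ with $\nu(E)<\epsilon$ such that $T_h1_E(x)\to1$ as $h\to0$, for $\nu$-almost every $x$.*

*(b) In $\mathcal M(E)$, let the $H_i$ depend on the data in any way. Suppose that, for each $\eta>0$, only $o_P(n)$ indices are empty or have $H_i>\eta$. Then $\mu>1-\epsilon$, whereas in probability*
$$\hat\mu_{\rm Reg}\to0,\qquad \hat\mu_{\rm Mix}\to\mu/2,\qquad \hat\mu_{\rm HT}\to\mu/2. \tag{1}$$

*(c) In the noise model, let the $H_i$ depend only on $(\mathbf X_l,A_l)_{l\le n}$. Suppose that, for some $\theta\in(0,1)$, only $o_P(n)$ indices are empty or have $\nu(B(\mathbf X_i,H_i))>n^{-\theta}$. Then*
$$\mathbb P\big(|\hat\mu_{\rm Reg}|\le n^{-(1-\theta\gamma)/2-\epsilon}\big)\to0,\qquad \gamma=\frac{2a^2\{1-\cos(\pi/(3a))\}-1}{a^2-1}>0,$$
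*where $\pi=3.14\ldots$ in the formula for $\gamma$.*

**Theorem 3.** *Assume H0–H3, (Lac) and $\mathbb E\sigma^2(\mathbf X)>0$. Then*
$$\frac{\sqrt n\,(\hat\mu_{\rm Reg}-\mathbb E\hat\mu_{\rm Reg})}{s_n}\xrightarrow{d}\mathcal N(0,1),\qquad s_n^2=\operatorname{Var}r(\mathbf X)+\mathcal V(h_n)\,\mathbb E\frac{\sigma^2(\mathbf X)}{\pi(\mathbf X)}.$$

The efficient variance corresponds to $\mathcal V=1$. Taking $\beta_h=1/\lambda_j$ shows that $\limsup_{h\to0}\mathcal V(h)\ge4/\sqrt{15}>1$ for every infinite spectrum.

The proofs rest on five lemmas, in which H0 is assumed throughout.

**Lemma 4.** *Under (Lac), $\sup_{h\le h_0}\sup_yw_h(y)<\infty$ for some $h_0>0$.*

**Lemma 5.** *Suppose that $h_n\to0$ and $\#\{j:1/2\le\beta_{h_n}\lambda_j\le2\}\to\infty$. Then there are open sets $E_n$ with $\nu(E_n)\to0$ and $\int T_{h_n}1_{E_n}\,d\nu\to1$.*

**Lemma 6.** *Assume H1, $\pi\ge\tau$ and $n\ge8$.*

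*(a) For measurable $\psi\ge0$,*
$$\mathbb E\sum_lW_{1l}\,\psi(\mathbf X_1,\mathbf X_l)\le C\Big(\int T_h[\psi(x,\cdot)^2](x)\,\nu(dx)\Big)^{1/2}.$$

*(b) Under H3, $\mathbb E\sum_lW_{1l}^2\to0$, and the probability that index $1$ is empty tends to zero.*

*(c) We have $\mathbb E(nW_1)^3\le C(1+\sup_y w_h(y))^2$.*

**Lemma 7.** *Let $\lambda_j\sim cj^{-a}$ and $0<\delta<\gamma$. There are $\xi>0$ and open sets $G_u$, increasing in $u\in(0,1)$, with $\nu(G_u)\le Cu^{\gamma-\delta}$ and the following property. For almost every $x$ there is $u_0(x)>0$ such that every ball $B$ centred at $x$ with $u=\nu(B)\le u_0(x)$ satisfies $\nu(B\setminus G_u)\le u^{1+\xi}$.*

**Lemma 8.** *Under H1–H3 and (Lac), $\mathbb E\big|nW_1-A_1g_{\beta_{h_n}}(\mathbf X_1)/\pi(\mathbf X_1)\big|\to0$.*

*Proof of Theorem 1.*

(i) *Sufficiency of (Lac).* For $f\in L^1(\nu)$ and bounded Lipschitz $\tilde f$,
$$\int T_h|f-f(x)|(x)\,\nu(dx)\le(1+\sup w_h)\|f-\tilde f\|_1+h\operatorname{Lip}(\tilde f).$$
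Bounded Lipschitz functions are dense in $L^1(\nu)$, so Lemma 4 gives (c), and hence (b). For bounded $f$ it also gives
$$\int T_h[(f-f(x))^2](x)\,\nu(dx)\to0. \tag{2}$$

Put $\varepsilon_l=Y_l-r(\mathbf X_l)$. Then
$$\hat r_1-r(\mathbf X_1)=\sum_lW_{1l}\varepsilon_l+\sum_lW_{1l}\{r(\mathbf X_l)-r(\mathbf X_1)\}-r(\mathbf X_1)1\{1\text{ is empty}\}.$$
By MAR, the $\varepsilon_l$ are independent and centred given $(\mathbf X_l,A_l)_{l\le n}$. Lemma 6(a,b) and (2) therefore prove (d). Applied to the fully observed response $A$, (d) gives $\mathbb E|\hat\pi_1-\pi(\mathbf X_1)|\to0$.

Each of the three estimates thus differs by $o_P(1)$ from its version using the true $r$ or $\pi$. That version is an average of independent copies of a variable with mean $\mu$, which proves (e). In the noise model, $n\mathbb E\hat\mu_{\rm Reg}^2=\mathbb E(nW_1)^2$, so Lemmas 4 and 6(c) give (f).

(ii) *Necessity.* If (Lac) fails, some sequence of radii satisfies the hypothesis of Lemma 5. Running through it slowly enough gives an admissible sequence that still does. If $\lambda_{j+1}/\lambda_j\to1$, every admissible sequence satisfies that hypothesis. Fix such a sequence and the associated sets $E_n$.

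In the noise model, Lemma 6(a,b) gives $\sum_lW_l1\{\mathbf X_l\in E_n\}\to1$ in probability. By the Cauchy–Schwarz and Markov inequalities,
$$\sum_lW_l^2\ge\frac{1-o_P(1)}{\#\{l:\mathbf X_l\in E_n\}},\qquad \#\{l:\mathbf X_l\in E_n\}=O_P(n\nu(E_n)). \tag{3}$$
Given the covariables and the indicators, $\hat\mu_{\rm Reg}\sim\mathcal N(0,\sum_lW_l^2)$. Hence $\sqrt n|\hat\mu_{\rm Reg}|\to\infty$ in probability, and (f) fails.

Now pass to a subsequence with $\sum\nu(E_n)<1/2$, and let $E$ be the union of its sets. Along it $\int T_{h_n}1_E\,d\nu\to1$, so (b) and (c) fail. In $\mathcal M(E)$, put
$$\Xi_i=\frac{\sum_lK_{il}1\{\mathbf X_l\notin E\}}{\sum_lK_{il}}.$$
Every subject in $E$ responds and has $Y=0$. For non-empty $i$, this gives
$$0\le\hat r_i\le\Xi_i,\qquad 0\le1-\hat\pi_i\le\Xi_i. \tag{4}$$
Lemma 6(a), applied with no missing responses, gives $\mathbb E\Xi_1\to0$ along the subsequence. Since $\mathbb E[AY]=\mu/2$, the limits (1) hold along it. As $\mu>1/2$, (d) and all versions of (e) fail. ∎

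*Proof of Theorem 2.* Take the sets of Lemma 7. Part (a) holds for $E=G_{u_1}$ with $u_1$ small.

For the other parts we need a bound that is uniform over radii. Consider an independent sample $\mathbf X_1,\dots,\mathbf X_N$ from $\nu$, a centre $x$, a number $u\le u_0(x)/2$ and a set $F\supset G_{2u}$. For each ball centred at $x$ with mass at most $u$, compute the proportion of its sample points that lie outside $F$. Let $\Xi^*$ be the supremum of these proportions. We claim that, uniformly in $N$,
$$\mathbb E\,\Xi^*\le Cu^\xi. \tag{5}$$

Let $B_b$ be the ball centred at $x$ with mass $2^{-b}$. Let $N_{bl}$ count the sample points in $B_{b+1}$ other than $\mathbf X_l$. For any ball between $B_{b+1}$ and $B_b$, the proportion is at most
$$\sum_l\frac{1\{\mathbf X_l\in B_b\setminus F\}}{1+N_{bl}}.$$
When $2^{-b}\le2u$, the expectation of this sum is at most $N2^{-b(1+\xi)}/(N2^{-b-1})=2^{1-b\xi}$. Summing over $b$ proves (5).

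The kernel $K_0$ is a mixture of indicators of intervals $[0,s)$ with $s\le1$. By H1, a kernel-weighted proportion is therefore at most $C\Xi^*$ whenever the ball defined by its bandwidth has mass at most $u$.

For (b), condition on $\mathbf X_i=x$ and use (5) with $F=E$ and $u=\nu(B(x,\eta))$. By dominated convergence, $\mathbb E[n^{-1}\sum_i\Xi_i1\{H_i\le\eta\}]$ tends to zero with $\eta$, uniformly in $n$. Now (4) gives (1).

For (c), condition also on the indicators, so that the respondents form a sample from $\nu$. Use (5) with $u=n^{-\theta}$ and $F=E_n=G_{2u}$. This gives $\sum_lW_l1\{\mathbf X_l\in E_n\}\to1$ in probability. So (3) holds, now with $\nu(E_n)\le Cn^{-\theta(\gamma-\delta)}$. Conditional normality and a small choice of $\delta$ finish the proof. ∎

*Proof of Theorem 3.* Put $\bar r_i=\sum_lW_{il}r(\mathbf X_l)$ and $\Phi=\sum_i\{\bar r_i-r(\mathbf X_i)\}$. Then
$$\sqrt n(\hat\mu_{\rm Reg}-\mathbb E\hat\mu_{\rm Reg})=\frac1{\sqrt n}\sum_i\{r(\mathbf X_i)-\mu\}+\sqrt n\sum_lW_l\varepsilon_l+\frac{\Phi-\mathbb E\Phi}{\sqrt n}. \tag{6}$$

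(i) *The last term.* Let $\Phi^{(l)}$ and $\bar r_i^{(l)}$ be computed without subject $l$. We have $\bar r_i-\bar r_i^{(l)}=W_{il}\{r(\mathbf X_l)-\bar r_i^{(l)}\}$, and therefore
$$\Phi-\Phi^{(l)}=\bar r_l-r(\mathbf X_l)+\sum_{i\ne l}W_{il}\{r(\mathbf X_l)-\bar r_i^{(l)}\}.$$
This is at most $C(1+nW_l)$ in absolute value, so it is bounded in $L^3$ by Lemmas 4 and 6(c). By exchangeability and $|\bar r_i-\bar r_i^{(l)}|\le CW_{il}$, its $L^1$ norm is at most
$$2\,\mathbb E|\bar r_1-r(\mathbf X_1)|+\mathbb E\sum_lW_{1l}|r(\mathbf X_l)-r(\mathbf X_1)|+C\,\mathbb E\sum_lW_{1l}^2.$$
This tends to zero by Lemma 6 and (2), so the $L^2$ norm does too. The Efron–Stein inequality $\operatorname{Var}\Phi\le\sum_l\mathbb E(\Phi-\Phi^{(l)})^2$ (see [15]) gives $\operatorname{Var}\Phi=o(n)$.

(ii) *The middle term.* Write $g=g_{\beta_{h_n}}$, which is uniformly bounded. By Lemma 6(c), the convergence in Lemma 8 also holds in $L^2$. The law of large numbers then gives
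$$n\sum_lW_l^2\sigma^2(\mathbf X_l)=\int g^2\,\frac{\sigma^2}{\pi}\,d\nu+o_P(1).$$
The uniformly bounded function $g^2/\mathcal V(h_n)$ is the density of the law with independent coordinates $\mathcal N(0,(1-q_j)/(1+q_j))$. Moreover, $q_j\to0$ for each fixed $j$. Hence $\int g^2f\,d\nu/\mathcal V(h_n)\to\int f\,d\nu$ for bounded $f$ depending on finitely many coordinates. By density in $L^1(\nu)$, the same holds for $f=\sigma^2/\pi$.

Lyapunov's condition follows from $n^{3/2}\mathbb E\sum_lW_l^3=O(n^{-1/2})$. Given the covariables and the indicators, the middle term of (6) is thus asymptotically normal with variance $\mathcal V(h_n)\mathbb E[\sigma^2/\pi]$. The first term depends only on the covariables and obeys the central limit theorem. Conditional characteristic functions, along subsequences on which the bounded sequence $\mathcal V(h_n)$ converges, give the result. ∎

## 4. Some examples

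**Brownian motion.** In $L^2[0,1]$, Brownian motion and the Brownian bridge have $a=2$. Theorem 2 applies with $\gamma=(7-4\sqrt3)/3\approx0.024$.

**Nearest neighbours.** Let $H_i$ be the distance from $\mathbf X_i$ to its $(k_n+1)$th nearest other respondent. The bandwidth condition of Theorem 2(b) holds if $1\le k_n=o(n)$. That of Theorem 2(c) holds if $1\le k_n=o(n^{1-\theta})$.

**Smoother curves.** For $\lambda_j=\exp(-j^b)$, (Lac) holds exactly when $b\ge1$. When $b=1$, some $q_j$ is always bounded away from zero, so $\liminf_{h\to0}\mathcal V(h)>1$. The variance in Theorem 3 then exceeds the efficient one for every admissible sequence.

## 5. Discussion

### 5.1. Relation with the earlier hypotheses

Our results do not contradict [1]. The step that breaks down is the boundedness of the function $M(\chi,h)$ in their Lemma 2, which is essentially our $w_h$.

Their hypotheses also explain our attention to the noise model. Their Theorem 1(a) uses a uniform small ball function $\phi$ with $\sqrt n\phi(h)\to\infty$, and a Hölder exponent $b_r$ with $\sqrt nh^{b_r}\le C$. A packing argument covers the support with $o(\sqrt n)$ balls of radius $2h$, on each of which $r$ varies by $O(n^{-1/2})$. So the range of $r$ has Lebesgue measure zero, and $r$ is constant if the support is connected. For Brownian curves, Theorem 1 shows that root-n consistency fails even when $r$ is constant.

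### 5.2. What is not proved

Theorem 3 is centred at $\mathbb E\hat\mu_{\rm Reg}$, and we do not claim that the bias is negligible. Theorem 2(c) is a lower bound on the error, and its exponent is not claimed to be sharp. We treat only Gaussian laws and Hilbert norms.

The inconsistency examples use discontinuous $r$ and $\pi$. This is unavoidable under H3, since (2) holds for every bounded continuous function. The failure of the root-n rate involves no irregularity of $r$ or $\pi$. All our negative results concern these estimates, and not every possible procedure.

## Appendix: Proofs of the lemmas

We use three standard facts from [14]. The measure $\nu$ charges every non-empty open set. It is log-concave. A $1$-Lipschitz function of independent standard normal variables exceeds its mean by $z$ with probability at most $e^{-z^2/2}$.

### A.1. A local limit theorem and two tilted laws

Let $\zeta_j$ be independent standard normal variables, with density $\varphi$.

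**Lemma 9.** *Let $S=\sum_jc_j(\zeta_j-\alpha_j)^2$, where $0\le c_j\le1$, $\mathbb ES<\infty$ and $v=\sum c_j^2\ge4$. Put $\rho^2=\operatorname{Var}S$. Then $S$ has a density $f\le C/\rho$, and*
$$\sup_z|\rho f(\mathbb ES+\rho z)-\varphi(z)|\to0\quad\text{as }\rho\to\infty,$$
*uniformly in the coefficients. Consequently $\Lambda(s)=\mathbb E[e^{(S-s)/2}1\{S<s\}]$ satisfies $\Lambda(s)\le C/\rho$ for all $s$. Also, $\Lambda(s)\ge c_M/\rho$ when $|s-\mathbb ES|\le M\rho$ and $\rho\ge\rho_0(M)$.*

*Proof.* With $b=\sum c_j^2\alpha_j^2$, we have $\rho^2=2v+4b$ and
$$\log\mathbb Ee^{izS}=\sum_j\Big\{-\tfrac12\log(1-2izc_j)+\frac{izc_j\alpha_j^2}{1-2izc_j}\Big\}.$$
By concavity, $\log(1+4z^2c_j^2)\ge c_j^2\log(1+4z^2)$. Hence
$$|\mathbb Ee^{izS}|\le(1+4z^2)^{-v/4}\exp\Big\{-\frac{2z^2b}{1+4z^2}\Big\}.$$
This is at most $e^{-z^2\rho^2/10}$ for $|z|\le1$, and at most $5(1+4z^2)^{-1}e^{-\rho^2/10}$ for $|z|>1$.

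The third derivative of the logarithm is bounded by $8v+24b\le6\rho^2$. The log-characteristic function of $(S-\mathbb ES)/\rho$ is therefore within $|z|^3/\rho$ of $-z^2/2$. Fourier inversion and dominated convergence prove the assertions on $f$. The rest follows from $\Lambda(s)=\int_0^\infty e^{-z/2}f(s-z)\,dz$. ∎

From now on, write $S=\beta\|x-y\|^2$, $s=\beta h^2$ and $R_\beta(x)=\sum_jq_jx_j^2$. The formulas below follow by completing the square in each coordinate. The infinite products converge because $\sum t_j<\infty$.

*Fixed centre $x$.* Let
$$Z_\beta(x)=\int e^{-S/2}\,\nu(dy)=\prod_j(1+t_j)^{-1/2}e^{-p_jx_j^2/2},\qquad P_{\beta,x}(dy)=\frac{e^{-S/2}\,\nu(dy)}{Z_\beta(x)}.$$
Under $P_{\beta,x}$, the $y_j$ are independent $\mathcal N(p_jx_j,1-p_j)$. Thus $\int P_{\beta,x}\,\nu(dx)=g_\beta\,\nu$. Also, $S$ has the form of Lemma 9 with $c_j=p_j$, and
$$\mathbb ES=m+R_\beta(x),\qquad \rho^2=2V+4\sum_jp_jq_jx_j^2\le2V+4R_\beta(x). \tag{A1}$$
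For every Borel set $F$,
$$\nu(B(x,h)\cap F)=Z_\beta(x)e^{s/2}\int_Fe^{(S-s)/2}1\{S<s\}\,dP_{\beta,x}. \tag{A2}$$
The ratio $(m+R_\beta(x))/\beta$ decreases continuously to zero. For $h^2<\sum\lambda_j$, let $\beta(x)$ be the solution of $\beta h^2=m+R_\beta(x)$.

*Fixed neighbour $y$.* For $\eta\in\{0,1/8\}$, consider the measure
$$e^{\eta R_\beta(x)-S/2}\,Z_\beta(x)^{-1}\,\nu(dx). \tag{A3}$$
Put $d_j=1-p_j-2\eta q_j\in(0,1]$. The total mass of (A3) is
$$\prod_j\{(1-p_j)(t_j+d_j)\}^{-1/2}\exp\Big\{-\frac{t_jd_jy_j^2}{2(t_j+d_j)}\Big\}\le\prod_j(1-\tfrac54q_j)^{-1/2}\le e^Q.$$
It equals $g_\beta(y)$ when $\eta=0$. After normalization, the $x_j$ are independent $\mathcal N(c_jy_j,1/(t_j+d_j))$, where $c_j=t_j/(t_j+d_j)$. So $S$ again has the form of Lemma 9, with
$$p_j\le c_j\le1,\qquad c_j\alpha_j^2=t_j(1-c_j)^2y_j^2\le q_jy_j^2. \tag{A4}$$

### A.2. Proof of Lemma 4

Let $\Delta(\beta)=\beta h^2-m(\beta)$, and let $\beta_0$ be its positive zero. Take $h$ so small that $V(\beta_0)\ge\max\{9,\rho_0(1)^2\}$. The function $V$ is increasing, and
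$$\frac{d\Delta}{d\log\beta}=\beta h^2-Q=\Delta+V.$$
We may thus define $\beta_\ell\ge\beta_0$ by $\Delta(\beta_\ell)=\ell$ for integers $\ell\ge0$. These numbers satisfy $\log(\beta_{\ell+1}/\beta_\ell)\le1/(\ell+4)$.

Given $x$, choose $\ell$ with $\beta_\ell\le\beta(x)<\beta_{\ell+1}$. Then $R_{\beta(x)}(x)=\Delta(\beta(x))\in[\ell,\ell+1)$. Since $|d\log q_j/d\log\beta|\le1$,
$$|R_{\beta_\ell}(x)-\ell|\le1+(\ell+1)(e^{1/(\ell+4)}-1)\le3.$$
At $\beta=\beta_\ell$, (A1) therefore gives $|s-\mathbb ES|\le3\le\rho$ and $\rho^2\le CV(\beta_\ell)(1+\ell)$. Apply (A2) and Lemma 9, and insert the factor $e^{(R_{\beta_\ell}(x)-\ell)/8}\ge e^{-3/8}$. We obtain, for every $x$,
$$\frac1{\nu(B(x,h))}\le C\sum_{\ell\ge0}\sqrt{V(\beta_\ell)(1+\ell)}\;e^{-\ell/8}\;\frac{e^{R_{\beta_\ell}(x)/8-\beta_\ell h^2/2}}{Z_{\beta_\ell}(x)}.$$

Integrate over $x\in B(y,h)$. The integral of the last fraction equals the mass of (A3), with $\eta=1/8$, times $\Lambda(s)$ under the normalized measure. By (A4) and Lemma 9, it is at most $Ce^{Q(\beta_\ell)}/\sqrt{V(\beta_\ell)}$. Hence
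$$w_h(y)\le C\exp\Big(\sup_\beta Q\Big)\sum_{\ell\ge0}\sqrt{1+\ell}\;e^{-\ell/8}<\infty. \qquad ∎$$

### A.3. Proof of Lemma 5

Take $h=h_n$ and $\beta=\beta_h$. Choose a set $J$ of $k$ indices with $t_j\in[1/2,2]$, in such a way that $k\to\infty$ and $k\le V/2$. Define
$$E_n=\Big\{y:\sum_{j\in J}y_j^2<8k/9\Big\}.$$
On $J$ we have $1-q_j\le7/9$. Chebyshev's inequality gives $\nu(E_n)\le162/k$ and $\int_{E_n^c}g_\beta\,d\nu\le162/k$.

Let $\Gamma_M$ be the set of $x$ with $|R_\beta(x)-Q|\le M\sqrt V$ and $\sum_jp_jq_jx_j^2\le MV$. Its complement has measure at most $2/M^2+1/M$. For $x\in\Gamma_M$ and large $n$, (A1), (A2) and Lemma 9 give
$$\nu(B(x,h))\ge c_MZ_\beta(x)e^{s/2}/\sqrt V.$$

Now take $F=E_n^c$ in (A2) and condition on $(y_j)_{j\in J}$. The remaining part of $S$ has $v\ge V/2$, so Lemma 9 gives
$$\nu(B(x,h)\setminus E_n)\le CZ_\beta(x)e^{s/2}P_{\beta,x}(E_n^c)/\sqrt V.$$
Dividing and integrating in $x$, we get $\int T_h1_{E_n^c}\,d\nu\le2/M^2+1/M+C_M/k$. Let $n\to\infty$ and then $M\to\infty$. ∎

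### A.4. Proof of Lemma 6

Write $B_x=B(x,h)$. We first find $c(x)>0$ such that $\kappa(x,y)=K(\|x-y\|/h)/c(x)$ satisfies
$$\nu\{y:\kappa(x,y)\ge1\}\ge\tfrac12\nu(B_x),\qquad T_h[\kappa(x,\cdot)^3](x)\le C. \tag{A5}$$
This is immediate when $K_0=1$.

Otherwise, let $F_x(u)=\nu(B(x,\sqrt u))$. Log-concavity of $\nu$ makes $\log\nu(B(x,h))$ concave in $h$. It is also increasing, so $\log F_x$ is concave in $u$. Choose $d>0$ with $F_x(h^2-d)=F_x(h^2)/2$. Then $F_x(h^2-zd)\le2^{-z}F_x(h^2)$ for $z\ge1$. Thus $(h^2-\|x-y\|^2)/d$ has median one and an exponential tail under $\nu(\cdot\mid B_x)$. With H1, this gives (A5).

Put $\bar\kappa(x,y)=(1+\kappa(x,y))1\{y\in B_x\}$. Let $N_i$ count the respondents $l'$ with $\kappa(\mathbf X_i,\mathbf X_{l'})\ge1$, within any specified set of subjects that excludes $i$ and $l$. Considering $N_i=0$ and $N_i\ge1$ separately, we get
$$W_{il}\le\frac{2\bar\kappa(\mathbf X_i,\mathbf X_l)}{1+N_i}. \tag{A6}$$
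Given $\mathbf X_i=x$, the count $N_i$ is binomial with success probability at least $\tau\nu(B_x)/2$. A binomial variable $N$ with parameters $(n',u)$ satisfies $\mathbb E(1+N)^{-p}\le p!/\{(n'+1)u\}^p$. If at most four subjects are excluded, it follows that
$$\mathbb E[(1+N_i)^{-p}\mid\mathbf X_i=x]\le C\{n\nu(B_x)\}^{-p},\qquad p=1,2,3. \tag{A7}$$

(a) By (A6) and (A7), the conditional expectation given $\mathbf X_1=x$ is at most $C\,T_h[\bar\kappa(x,\cdot)\psi(x,\cdot)](x)$. Apply the Cauchy–Schwarz inequality, (A5) and Jensen's inequality.

(b) In the same way, $\mathbb E[\sum_lW_{1l}^2\mid\mathbf X_1=x]\le\min\{1,C/(n\nu(B_x))\}$. The conditional probability that index $1$ is empty is at most $e^{-(n-1)\tau\nu(B_x)}$. Now use H3.

(c) Expand $(\sum_iW_{i1})^3$. Since $W_{i1}\le1$, it suffices to bound the sums of products over $p\le3$ distinct indices. In each product, exclude these indices and subject $1$ from all the counts. Then (A6), Hölder's inequality and (A7) give
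$$\mathbb E(nW_1)^3\le C\sum_{p=1}^3\int\bar w^p\,d\nu,\qquad \bar w(y)=\int\frac{\bar\kappa(x,y)}{\nu(B_x)}\,\nu(dx).$$
For $f\ge0$, (A5) and Hölder's inequality yield
$$\int f\bar w\,d\nu\le C\int(T_hf^{3/2})^{2/3}\,d\nu\le C\Big(\int f^{3/2}w_h\,d\nu\Big)^{2/3}.$$
By duality, $\|\bar w\|_3\le C(\sup w_h)^{2/3}$. ∎

### A.5. Proof of Lemma 7

Fix $x$ with $k^{-1}\sum_{j\le k}x_j^2\to1$, which holds almost everywhere. For continuous $\psi$ with $|\psi(t)|\le C\min(t,1)$, we have
$$\frac1k\sum_j\psi(\lambda_j/\lambda_k)\,x_j^2\to\int_0^\infty\psi(u^{-a})\,du. \tag{A8}$$
Indeed, the terms with $k/M\le j\le Mk$ converge by Riemann approximation. The others contribute $O(1/M+M^{1-a})$, by summation over dyadic blocks. The same limit holds with $x_j^2$ replaced by $1$, and in that case also for $\psi(t)=\log(1+t)$.

Let $\Theta=\int_0^\infty\log(1+u^{-a})\,du$. Scaling and analytic continuation give
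$$\int_0^\infty\log(1+zu^{-a})\,du=\Theta z^{1/a},\qquad \operatorname{Re}z>0.$$
Regard $p$ and $q$ as functions of $t=u^{-a}$. Applying $z\partial_z$ once and twice at $z=1$ gives $\int p\,du=\Theta/a$ and $\int q\,du=\Theta/a^2$. Also,
$$1-q=\frac{(1+e^{i\pi/3}t)(1+e^{-i\pi/3}t)}{(1+t)^2}.$$
Therefore
$$I_0:=\frac\Theta2(1-a^{-2}),\qquad I_1:=\frac12\int_0^\infty\{-\log(1-q)-q\}\,du=\frac\Theta2\Big\{2-2\cos\frac\pi{3a}-a^{-2}\Big\}$$
are both positive, and $\gamma=I_1/I_0$.

For a small $\delta'>0$, define the open sets
$$F_k=\{y:g_{1/\lambda_k}(y)>e^{(I_1-\delta')k}\},\qquad G_u=\bigcup_{k\ge(1-\delta')\log(1/u)/I_0}F_k.$$
Markov's inequality gives $\nu(F_k)\le e^{-(I_1-\delta')k}$. Hence $\nu(G_u)\le Cu^{\gamma-\delta}$ if $\delta'$ is small enough.

Now take $\beta=\beta(x)$, and let $k$ be the largest index with $\beta\lambda_k\ge1$. As $h\to0$, we have $k\to\infty$ and $\beta\lambda_k\to1$. Replacing $\beta$ by $1/\lambda_k$ thus changes $p_j$, $1-p_j$ and $q_j$ by factors that tend to one uniformly in $j$. By (A1) and (A8), $\rho^2=O(k)$. Since $s=\mathbb ES$, (A2) and Lemma 9 give
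$$\log\nu(B(x,h))=\log Z_\beta(x)+\tfrac12\{m+R_\beta(x)\}+O(\log k)=-(I_0+o(1))k \tag{A9}$$
(compare [16]), and
$$T_h1_{F_k^c}(x)\le C\rho\,P_{\beta,x}(F_k^c). \tag{A10}$$

Let $D(y)=\sum_jq_jy_j^2/(1-q_j)$, with $q_j$ evaluated at $1/\lambda_k$. Outside $F_k$ we have $D\ge k\{\Theta/a^2+2\delta'+o(1)\}$. Under $P_{\beta,x}$, the variable $y_j^2$ has mean $p_j^2x_j^2+1-p_j$. By (A8), $D$ has mean $k\{\Theta/a^2+o(1)\}$.

The function $\sqrt D$ is $1$-Lipschitz in the underlying standard normal variables. Gaussian concentration gives $P_{\beta,x}(F_k^c)\le e^{-ck}$ for large $k$, where $c$ depends only on $a$ and $\delta'$.

Put $u=\nu(B(x,h))$. For small $h$, (A9) shows that $F_k\subset G_u$. By (A9) and (A10), $T_h1_{F_k^c}(x)\le u^\xi$ for small $h$, with $\xi=c/(2I_0)$. ∎

### A.6. Proof of Lemma 8

Take $h=h_n$ and $\beta=\beta_h$. Put
$$f_h(x)=\int K(\|x-y\|/h)\,\nu(dy),\qquad \bar K(x,y)=\frac{K(\|x-y\|/h)}{f_h(x)},\qquad w^K(y)=\int\bar K(x,y)\,\nu(dx).$$

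(i) *We show that $\|w^K-g_\beta\|_1\to0$.* Define $\chi(z)=K(\sqrt{1-z/s})\,e^{-z/2}$ on $(0,s]$, and $\chi=0$ elsewhere. Put $c_h=\int\chi$. By H1 and $s\to\infty$, the densities $\chi/c_h$ are tight. Let
$$\tilde f(x)=Z_\beta(x)e^{s/2}c_h\,\varphi(0)/\sqrt{2V},\qquad \tilde w(y)=\int\frac{K(\|x-y\|/h)}{\tilde f(x)}\,\nu(dx).$$
Both $f_h(x)/\tilde f(x)$ and $\tilde w(y)/g_\beta(y)$ can be written as
$$\frac{\sqrt{2V}}{\varphi(0)\,c_h}\,\mathbb E\chi(s-S).$$
For the first ratio, the expectation is under $P_{\beta,x}$. For the second, it is under the normalized measure (A3) with $\eta=0$, for which $c_j=p_j/(1-q_j)=p_j+O(q_j)$.

In both cases, (A1) and (A4) give
$$\mathbb ES=s+O(Q+R_\beta),\qquad \rho^2=2V+O(Q+R_\beta),\qquad \rho^2\ge2V.$$
Here $Q=O(1)$, $R_\beta=O_P(1)$ under $\nu$, and $V\to\infty$. By Lemma 9, both ratios are uniformly bounded and tend to one in $\nu$-measure. Since $g_\beta\le e^Q$, we get $\|\tilde w-g_\beta\|_1\to0$. Also, $\|w^K-\tilde w\|_1\le\int|1-f_h/\tilde f|\,d\nu\to0$.

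(ii) *We pass to the empirical weights.* By (A5), $\bar K(x,y)\le2\kappa(x,y)/\nu(B_x)$. Hence
$$\int\bar K(x,y)^2\,\nu(dy)\le C/\nu(B_x). \tag{A11}$$
Together with (2) and the Cauchy–Schwarz inequality, (A5) also gives
$$\iint\bar K(x,y)\,|\pi(x)-\pi(y)|\,\nu(dx)\nu(dy)\to0. \tag{A12}$$
Let $D_1=(n-1)^{-1}\sum_{l\ne1}A_l\bar K(\mathbf X_1,\mathbf X_l)$. Given $\mathbf X_1=x$, its mean absolute deviation is at most $\min\{2,C(n\nu(B_x))^{-1/2}\}$. By H3 and (A12), $\mathbb E|D_1-\pi(\mathbf X_1)|\to0$.

For $l\ne i$, put $W'_{il}=A_l\bar K(\mathbf X_i,\mathbf X_l)/\{(n-1)\pi(\mathbf X_l)\}$. By exchangeability,
$$\mathbb E\Big|nW_1-\sum_{i\ne1}W'_{i1}\Big|\le\mathbb E\sum_{l\ne1}|W_{1l}-W'_{1l}|\le\mathbb E\Big|1-\frac{D_1}{\pi(\mathbf X_1)}\Big|+\iint\bar K(x,y)\Big|\frac1{\pi(x)}-\frac1{\pi(y)}\Big|\,\nu(dx)\nu(dy).$$
The right-hand side tends to zero.

It remains to compare $(n-1)^{-1}\sum_{i\ne1}\bar K(\mathbf X_i,\mathbf X_1)$ with its conditional mean $w^K(\mathbf X_1)$. Split the summands according to whether $n\nu(B_{\mathbf X_i})\ge M$. By (A11), the first part has expected conditional variance at most $C/M$. The second part is non-negative with expectation $\mathbb P(n\nu(B_{\mathbf X})<M)$, which tends to zero. Letting $n\to\infty$ and then $M\to\infty$, the difference tends to zero in $L^1$. With step (i), this proves the lemma. ∎
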